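# Minimax Rates for Learning Certificate Function Controllers with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many measurements and features are needed to learn a feedback that satisfies a given control Lyapunov or barrier inequality, up to a tolerance $\eta$, throughout an operating region. The unknown system is control affine, with $n$ states, $m<n$ inputs and smoothness $s>1$. We assume that the certificate is valid with some input to spare, that its Lie derivative along the inputs vanishes transversally, and that noisy measurements can be taken at chosen states. For a small fixed transversality constant, the minimax number of measurements is of order $\eta^{-(2s+n-m)/(2s-1)}\log(1/\eta)$. This approaches $1/\eta$ for very smooth systems, although verifying the inequality takes more than $1/\eta^2$ measurements. The rate is attained by a cone program that penalizes the state gradient of a random features model. The model uses $\tilde O(\eta^{-(n-m)/(2s-1)})$ features drawn independently of the system. Up to logarithms, no fixed basis paired with a control rule of bounded algebraic complexity can use fewer.

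## 1. Introduction

Control Lyapunov and barrier functions reduce stability and safety to an inequality that is affine in the input (Artstein, 1983; Ames et al., 2019). When the dynamics are unknown, a common approach assumes that a valid certificate is given, learns the inequality from data, and enforces the learned version by convex optimization (Taylor et al., 2019, 2021; Castañeda et al., 2021). Kazemian, Sattar and Dean (2024) made this approach cheaper with control-affine random features (RF). They asked for features tailored to control and for principled ways to acquire data. Behind both questions is a more basic one: how much must be learned before the inequality can be satisfied?

The usual analysis asks that the model error fall below the margin $\eta$ of the certificate. This leads to data density conditions (Lederer et al., 2021) and data selection rules (Choi et al., 2023). It also leads to the single-trajectory guarantee of Capone et al. (2025), whose measurement budget is at least of order $\eta^{-2}$. Koochakzadeh and Makin (2026) prove sharp rates for a different problem, in which the input map is known, expert records are exact, and the loss is the probability of a violating trajectory.

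We show that the model error may be far larger than $\eta$. For smooth systems satisfying the validity and transversality assumptions of Section 2, a smooth model with uniform error $\varepsilon$ yields a feedback that violates the inequality by only $O(\varepsilon^{2-1/s})$ (Section 4). Furthermore, the model needs this accuracy only near the $(n-m)$-dimensional set where the input has no effect on the certificate. A single draw of multiscale random features can concentrate its accuracy on any such set (Section 3).

Together these facts give a method whose number of measurements is optimal up to a constant (Section 5). The table lists the exponent of $1/\eta$ in this number, at a fixed positive noise level and a small fixed transversality constant.

| Task | Exponent |
|---|---|
| Estimate the inequality uniformly to accuracy $\eta$ (Stone, 1982) | $(2s+n)/s$ |
| Find a feedback and verify it (Proposition 7) | at least $(2s+n-m)/s$ |
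| Find a feedback, measuring at states fixed in advance (Proposition 7) | at least $(2s+n)/(2s-1)$ |
| **Find a feedback, measuring adaptively (Theorems 5 and 6)** | **exactly $(2s+n-m)/(2s-1)$** |

Equivalently, the best worst-case violation after $N$ measurements is of order $(\log N/N)^{(2s-1)/(2s+n-m)}$. When $2s>n-m+2$, this decays faster than $N^{-1/2}$, the rate for estimating a single number. For $n=4$, $m=2$ and $s=4$, the first and last exponents in the table are $3$ and $10/7$.

Several ingredients have precedents. The gradient penalty is a linearized form of robustness to state uncertainty (Dean et al., 2020; Tan et al., 2026), and the input it selects is related to the equivalent control of sliding modes (Utkin, 1977). Here the state is known exactly, and the penalty absorbs model error. Second-order dependence on model error is known for linear quadratic cost (Mania et al., 2019) and in semiparametric statistics (Chernozhukov et al., 2018). Those results concern averages, whereas ours holds at every state. Refining a design near a zero set comes from active learning (Castro and Nowak, 2008).

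## 2. Problem Setting and Preliminaries

Consider the system $\dot x=f(x)+g(x)u$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $1\le m<n$. Given a certificate $V$ and a comparison function $\alpha$, write

$$h(x,u):=\nabla V(x)^\top\big(f(x)+g(x)u\big)+\alpha(V(x))=a(x)+b(x)^\top u .$$

The certificate inequality is $h\le0$. We collect the unknown coefficients in $H=(b,a)$, so that $h(x,u)=H(x)^\top[u;1]$. A prime denotes a Jacobian, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the operator norm.

We take $H$ to be $1$-periodic and regard it as a function on the torus $\mathbb T^n$. A bounded region of $\mathbb R^n$ is handled by rescaling and multiplying $h$ by a smooth cutoff. The operating region $\mathcal X\subseteq\mathbb T^n$ is closed with nonempty interior, and $\mathcal X^+$ is a fixed open neighborhood of it. The input set $\mathcal U$ is compact and convex, lies in the unit ball, and contains the ball of radius $r>0$ about the origin.

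**Definition 1 (Certificate learning problem).** A method adaptively chooses at most $N$ pairs $(x_i,u_i)\in\mathbb T^n\times\mathcal U$. It observes each $h(x_i,u_i)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. It then returns a feedback $\pi:\mathcal X\to\mathcal U$. The method *succeeds* if the *violation* $\sup_{x\in\mathcal X}h(x,\pi(x))$ is at most $\eta$.

Success gives $\dot V\le-\alpha(V)+\eta$ along closed-loop solutions in $\mathcal X$. If the certificate is valid with margin $\eta$, applying a successful method to $h+\eta$ enforces the exact inequality.

### 2.1 Assumptions

Let $E_K(H)$ be the uniform distance from $H$ to the trigonometric polynomials of degree at most $K$ in each variable. For $s>1$, define

$$\|H\|_s:=\|H\|_\infty+\sup_{K\ge1}K^sE_K(H).$$

This is the Hölder–Zygmund norm. It is bounded by a multiple of the $C^s$ norm, and by a multiple of the RKHS norm of a periodic Matérn kernel of smoothness $s$.

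**Assumption 1 (Smoothness).** $\|H\|_s\le1$.

**Assumption 2 (Validity).** For a fixed $\rho\in(0,1)$, we have $\min_{u\in\rho\,\mathcal U}h(x,u)\le0$ for every $x\in\mathcal X^+$.

**Assumption 3 (Transversality).** For a fixed $\mu>0$, if $x\in\mathcal X$ and $|b(x)|\le\mu$, then the $m$-th singular value of $b'(x)$ is at least $\mu$.

The reserve $1-\rho$ is no restriction when inputs are unconstrained and the certificate is valid with bounded inputs. Theorem 8 removes it for the unit ball with $m\ge2$. By convexity, $\mathcal U$ contains all points within $(1-\rho)r$ of $\rho\,\mathcal U$. Hence

$$\min_{u\in\mathcal U}h(x,u)\le-(1-\rho)\,r\,|b(x)|,\qquad x\in\mathcal X^+. \tag{1}$$

**Example 1.** Let $V$ have a positive definite Hessian. Let $g(x)=BG(x)$, where $B$ is constant with full column rank and $G(x)$ is invertible. At a zero of $b=G^\top B^\top\nabla V$, the Jacobian $b'=G^\top B^\top\nabla^2V$ has rank $m$. By compactness, Assumption 3 holds for some $\mu$. This covers the double pendulum of Kazemian et al. (2024).

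**Example 2.** Every $H$ arises from a system. Wherever $\nabla V\ne0$, take $f=(a-\alpha(V))\nabla V/|\nabla V|^2$ and $g=\nabla V\,b^\top/|\nabla V|^2$. For the half-space barrier $V(x)=x_n$, this works at every state.

Throughout, $c$ and $C$ are positive constants depending only on $n,m,s,r,\rho,\mu,\mathcal X$ and $\mathcal X^+$. These quantities and $\sigma$ are known to the method. "Small" means below such a constant. The failure probability satisfies $0<\delta\le1/4$.

### 2.2 Smooth Functions

Put $p=\lfloor s\rfloor+1$. The *nodes* $Z_Q$ of a cube $Q$ are the centers of its $p^n$ congruent subcubes. We use the following standard facts.

**Lemma 1.** Let $G:\mathbb T^n\to\mathbb R^{m+1}$ and $0<t\le1$. With constants depending only on $n,m,s$:

1. If $\|G\|_s\le1$, then $\|G'(x)\|\le C$ and $\|G'(x+v)-G'(x)\|\le C|v|^{1-1/s}$. Consequently $|G(x+v)-G(x)-G'(x)v|\le C|v|^{2-1/s}$.
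2. On a cube $Q$ of side $t$, $\ \sup_Q\big(|G|+t\|G'\|\big)\le C\big(\max_{Z_Q}|G|+t^s\|G\|_s\big)$.
3. If $|\partial^\nu G|\le t^{s-|\nu|}$ for all $|\nu|\le p$, then $E_K(G)\le Ct^s\min\{1,(Kt)^{-p}\}$ and $\|G\|_s\le C$.

Proofs not given in the main text are in Appendix A.

## 3. Random Features with Spatially Varying Accuracy

### 3.1 A Multiscale Control-Affine Basis

The affine dense (AD) basis of Kazemian et al. (2024) shares one weight among all $m+1$ coefficients of the model. We keep this structure, add independent phases, and spread the frequencies over dyadic scales.

**Definition 2 (Multiscale AD basis).** A *feature of degree $K$* is

$$\xi(x)=\sqrt2\,\big(\cos(2\pi\vartheta_i^\top x+\omega_i)\big)_{i=1}^{m+1},$$

where the $\vartheta_i\in\{-K,\dots,K\}^n$ and $\omega_i\in[0,2\pi)$ are independent and uniform. For each $j=0,\dots,J$, draw $D_0$ independent features of degree $L2^j$. Here $L\ge2$ is a power of two depending only on $n,m,s$, fixed in Appendix A.2. Let $\mathcal S$ be the span of all $D=(J+1)D_0$ features.

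Each $\hat H\in\mathcal S$ defines a model $\hat h(x,u)=\hat H(x)^\top[u;1]$, which is linear in the $D$ weights and affine in $u$.

### 3.2 Representation Guarantee

A *tree* is a sequence $\mathcal A_0,\dots,\mathcal A_J$, where $\mathcal A_j$ is a set of half-open dyadic cubes of side $2^{-j}$ and each cube of $\mathcal A_{j+1}$ lies in a cube of $\mathcal A_j$. Its *width* is $\max_j|\mathcal A_j|$.

**Theorem 2 (One basis for all adaptive meshes).** Let $J,M\ge1$ and $D_0\ge CM\log^2(2D_0)\log(2^J/\delta)$. With probability at least $1-\delta$, the following holds simultaneously for all trees of width at most $M$ and all $H$ with $\|H\|_s\le1$. There is $\hat H\in\mathcal S$ such that

$$\|\hat H\|_s\le C\qquad\text{and}\qquad|\hat H-H|\le C2^{-js}\ \text{ on every }Q\in\mathcal A_j,\quad 0\le j\le J .$$

The constants depend only on $n,m,s$.

A fixed random basis therefore does as well, up to logarithms, as a mesh designed after seeing where accuracy is needed. The guarantees of Rahimi and Recht (2008), Bach (2017) and Ming and Yu (2026) concern a norm fixed before the features are drawn. Mixing bandwidths is already used in practice (Patsatzis et al., 2026).

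At one scale, the proof is a width estimate in the style of Kashin (1977) and Rudelson and Vershynin (2008). We derive it by the sampling argument of Schapire et al. (1998). That estimate leaves an error spread over the whole torus. However, the errors from all scales sum to a function with at most half the original norm, so the construction can be iterated.

## 4. Certificate Function Control

### 4.1 A Gradient-Penalized Controller

A controller that uses only the value of the model at the current state suffers first-order violation.

**Example 3.** Let $\mathcal U=[-1,1]$. Near $x_1=0$, consider two systems and their models,

$$h_\pm(x,u)=(x_1\pm\varepsilon)(u\pm\tfrac12),\qquad\hat h_\pm(x,u)=x_1(u\pm\tfrac12).$$

Both certificates are valid, and both models have error $O(\varepsilon)$. At $x_1=0$ the models vanish for all $u$, while $h_\pm=\varepsilon/2\pm\varepsilon u$. A rule that sees only $\hat h(x,\cdot)$ and an error bar chooses the same input in both cases. It therefore incurs violation at least $\varepsilon/2$ in one of them. Yet $\nabla_x\hat h_\pm$ vanishes exactly at the input $u=\mp\frac12$, which has no violation.

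**Definition 3 (Gradient-penalized controller).** Let $u_d(x)$ be a desired input, let $R>0$, and let $\tau(x)\ge\max_{u\in\mathcal U}|\hat h(x,u)-h(x,u)|$ be an error bar, possibly $+\infty$. Define

$$\hat h_R(x,u):=\hat h(x,u)+R\,|\nabla_x\hat h(x,u)|$$

and

$$\pi(x)=\arg\min_{u\in\mathcal U}|u-u_d(x)|^2\quad\text{s.t.}\quad\hat h_R(x,u)\le\max\Big\{-\tau(x),\ \min_{v\in\mathcal U}\hat h_R(x,v)\Big\}. \tag{2}$$

Program (2) is always feasible. Since $\nabla_x\hat h$ is affine in $u$, it amounts to two second-order cone programs when $\mathcal U$ is a ball or a polytope. If $\hat h_R(x,\pi(x))\le-\tau(x)$, then $h(x,\pi(x))\le0$. Otherwise $\pi(x)$ minimizes $\hat h_R(x,\cdot)$. It therefore suffices to study minimizers.

**Theorem 3 (Second-order violation).** Let $H$ and $\hat H$ be differentiable at $x$, and let the $m$-th singular value of $b'(x)$ be at least $\mu$. Suppose that

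$$|\hat b(x)-b(x)|\le\mu R,\qquad\|\hat H'(x)-H'(x)\|\le\varepsilon_1 .$$

Suppose also that, for all $|v|\le2R$,

$$|H(x+v)-H(x)-H'(x)v|\le\varepsilon_2,\qquad\min_{u\in\mathcal U}h(x+v,u)\le0 .$$

Then every minimizer $\hat u$ of $\hat h_R(x,\cdot)$ over $\mathcal U$ satisfies $h(x,\hat u)\le2\sqrt2\,R\,\varepsilon_1+\sqrt2\,\varepsilon_2$.

The idea is that an error in $b$ acts like a shift of the state, while an error in $a$ does not move the minimizer. Validity provides a good input for each nearby state. Affinity in $u$ then provides one input that is nearly good for all of them.

*Proof.* Write $y=[u;1]$, so that $|y|\le\sqrt2$, and let $h_{\rm lin}(v,u)=(H(x)+H'(x)v)^\top y$. Choose $v_0$ with $b'(x)v_0=\hat b(x)-b(x)$ and $|v_0|\le R$. Define

$$F(u):=\max_{|v-v_0|\le R}h_{\rm lin}(v,u)=a(x)+a'(x)v_0+\hat b(x)^\top u+R\,|H'(x)^\top y| .$$

Up to a constant independent of $u$, the functions $F$ and $\hat h_R(x,\cdot)$ differ by at most $\sqrt2R\varepsilon_1$. The ball in the maximum contains $v=0$. Therefore

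$$h(x,\hat u)\le F(\hat u)\le\min_{\mathcal U}F+2\sqrt2R\varepsilon_1 .$$

The function $h_{\rm lin}$ is affine in each argument, and both domains are compact and convex. The minimax theorem gives

$$\min_{\mathcal U}F=\max_{|v-v_0|\le R}\ \min_{u\in\mathcal U}h_{\rm lin}(v,u)\le\max_{|v|\le2R}\ \min_{u\in\mathcal U}h(x+v,u)+\sqrt2\varepsilon_2\le\sqrt2\varepsilon_2.\qquad\blacksquare$$

The result applies to any smooth control-affine model, however it was trained.

**Corollary 4.** Under Assumptions 1–3, suppose $\|\hat H\|_s\le B$ and $\|\hat H-H\|_\infty\le\varepsilon$. For small $\varepsilon$, controller (2) with $R=\varepsilon/\mu$ and $\tau=\sqrt2\varepsilon$ has violation at most $C\varepsilon^{2-1/s}$. Here the constants also depend on $B$.

### 4.2 Acquiring Data

By (1), a coarse model suffices where $|b|$ is large. We therefore refine only near the zeros of $b$. The constants $A,C_2,C_3$ below are fixed in Appendix A.4.

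**Algorithm 1.** Let $J$ be the least integer with $C_32^{-J(2s-1)}\le\eta$, and let $\mathcal A_0=\{[0,1)^n\}$.

1. For $j=0,\dots,J$:
   - At each node $z$ of each $Q\in\mathcal A_j$, apply each of the inputs $0,re_1,\dots,re_m$ exactly $N_j=1+\lceil C\sigma^22^{2js}\log(2^J/\delta)\rceil$ times. Average and take differences to get an unbiased estimate $Y_Q(z)$ of $H(z)$.
   - Call $Q$ *critical* if the estimate of $b$ at its first node has norm at most $A2^{-j}$.
   - If $j<J$, let $\mathcal A_{j+1}$ consist of those children of critical cubes that meet $\mathcal X$.
2. Draw the basis of Definition 2 and solve the convex problem

$$\min_{\hat H\in\mathcal S}\ \|\hat H\|_s+\max_{j,\ Q\in\mathcal A_j,\ z\in Z_Q}2^{js}\,|\hat H(z)-Y_Q(z)| . \tag{3}$$

3. Return controller (2) with $R=C_22^{-Js}/\mu$ and $\tau(x)=\sqrt2C_22^{-j(x)s}$. Here $j(x)$ is the last level at which a cube of the tree contains $x$.

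The algorithm stops with an arbitrary output if it would exceed the budget below. To state the budget, define

$$\mathsf N(\ell,k):=\ell^{-k}\Big(1+\sigma^2\ell^{-2s}\log\frac1{\ell\delta}\Big).$$

This is the cost of resolving a $k$-dimensional set at spatial scale $\ell$.

**Theorem 5 (Upper bound).** Let Assumptions 1–3 hold, let $\eta$ be small, and put $\ell=\eta^{1/(2s-1)}$. Algorithm 1 succeeds with probability at least $1-\delta$ using

$$N\le C\,\mathsf N(\ell,n-m)\ \text{ measurements}\qquad\text{and}\qquad D\le C\,\ell^{-(n-m)}\log^4\frac1{\eta\delta}\ \text{ features}.$$

The same holds with $\tau=+\infty$.

## 5. Lower Bounds

In this section $\mu_0>0$ depends only on $n,m,s$. The condition $\mu\le\mu_0$ leaves room in the class for systems in which $b$ has zeros.

A lower bound on features requires some restriction on the control rule, since one real weight could otherwise encode an entire feedback. A *controller family of complexity $q$* consists of fixed differentiable functions $\xi_1,\dots,\xi_D$ and a feedback $\pi_w$ for each model $\hat H_w=\sum_lw_l\xi_l$. At each $x$, the condition $e_1^\top\pi_w(x)>0$ must be a Boolean combination of at most $q$ polynomial inequalities, of degree at most $q$, in $(\hat H_w(x),\hat H_w'(x))$.

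For a fixed semialgebraic $\mathcal U$, the Tarski–Seidenberg theorem bounds $q$ by a constant for the certainty-equivalent quadratic program. It does the same for (2) with $\tau=+\infty$.

**Theorem 6 (Matching lower bounds).** Let $\mu\le\mu_0$, let $\eta$ be small, and put $\ell=\eta^{1/(2s-1)}$.

1. A method that succeeds with probability at least $1-\delta$ on every system satisfying Assumptions 1–3 needs $N\ge c\,\mathsf N(\ell,n-m)$.
2. A controller family of complexity $q$ that contains, for each such system, a feedback of violation at most $\eta$ needs $D\ge c\,\ell^{-(n-m)}/\log(2q)$.

Next we show that the rate depends on trusting validity, on adaptive measurements, and on transversality. A *verifying method* may either return a feedback or abstain. On each system satisfying Assumptions 1–3, it must return a feedback with probability at least $3/4$. On each system satisfying Assumptions 1 and 3, it may return a feedback of violation above $\eta$ with probability at most $1/4$.

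**Proposition 7 (Separations).** Let $\mu\le\mu_0$, $\delta=1/4$, and let $\eta$ be small.

1. A verifying method needs $N\ge c\,\eta^{-(n-m)/s}(1+\sigma^2\eta^{-2})$.
2. If the measured states are chosen independently of the observations, success under Assumptions 1–3 needs $N\ge c\,\ell^{-n}(1+\sigma^2\ell^{-2s})$, where $\ell=\eta^{1/(2s-1)}$.
3. Success under Assumptions 1 and 2 alone needs $N\ge c\,\mathsf N(\eta^{1/s},n)$.

Part 1 applies to any robust cone program whose confidence bounds hold uniformly, with probability $3/4$, under Assumptions 1 and 3. Indeed, feasibility of such a program at every state, with slack $\eta$, verifies its feedback. Thus, in the worst case, Algorithm 1 succeeds with polynomially fewer measurements than the robust program needs to become feasible.

Finally, the improvement survives without a reserve when the input set is a ball.

**Theorem 8 (No reserve).** Let $\mathcal U$ be the unit ball, $2\le m<n$, and let Assumptions 1–3 hold with $\rho=1$. Let $\eta$ be small, and put $\ell=\eta^{1/(2s-1)}$ and $\tilde\ell=\eta^{1/(2s)}$. Define

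$$N_*=\mathsf N(\ell,n-m)+\mathsf N(\tilde\ell,n),\qquad D_*=\ell^{-(n-m)}+\tilde\ell^{-n}.$$

With its threshold changed to $A(2^{-j}+2^{-2js}/\eta)$, Algorithm 1 succeeds with probability at least $1-\delta$. It uses at most $CN_*\log(1/\eta)$ measurements and $CD_*\log^4(1/(\eta\delta))$ features. If $\mu\le\mu_0$, the bounds of Theorem 6 become $N\ge cN_*$ and $D\ge cD_*/\log(2q)$.

## 6. Conclusion

Knowing that a certificate is valid reduces the accuracy required of a model. Under smoothness and transversality, a gradient penalty exploits this knowledge. Combined with adaptive measurements and multiscale AD features, it attains the minimax number of measurements when some input is held in reserve.

The results have several limits. The measurements require resets and are not themselves guaranteed to be safe. The constants may be exponential in $n$, and we do not bound the time needed to solve (3). The lower bounds concern the pointwise inequality for the given certificate, so they do not exclude stabilization by other means, such as dithering (Scheinker and Krstić, 2013). Natural next steps are to find the optimal rate along a single safe trajectory and to treat several simultaneous certificates.

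## Appendix A. Omitted Proofs

We use three classical facts, applied one coordinate at a time (DeVore and Lorentz, 1993).

- **Bernstein.** A trigonometric polynomial $F$ of degree $K$ satisfies $\|\partial_iF\|_\infty\le2\pi K\|F\|_\infty$.
- **Jackson.** $E_K(G)\le CK^{-p}\max_{|\nu|=p}\|\partial^\nu G\|_\infty$.
- **De la Vallée Poussin.** For even $K$, each continuous $G$ has an approximant $F$ of degree at most $K$ with $\|F\|_2\le\|G\|_2$ and $\|G-F\|_\infty\le CE_{K/2}(G)$.

### A.1 Proof of Lemma 1

Normalize $\|G\|_s=1$. Taking differences of best approximations of degrees $2^j$ and applying Bernstein's inequality gives

$$G=\sum_{j\ge0}G_j,\qquad\deg G_j\le2^j,\qquad|\partial^\nu G_j|\le C2^{j(|\nu|-s)}\quad(|\nu|\le p). \tag{4}$$

*Part 1.* Since $s>1$, the differentiated series converges uniformly. Put $\gamma=1-1/s$, so that $\gamma<\min\{1,s-1\}$. Then

$$\|G'(x+v)-G'(x)\|\le C\sum_j2^{-j(s-1)}\min\{1,2^j|v|\}\le C|v|^\gamma\sum_j2^{-j(s-1-\gamma)}\le C|v|^\gamma .$$

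Integrating along the segment bounds the Taylor remainder.

*Part 2.* Let $P$ be the sum of the Taylor polynomials of degree $p-1$, at the center of $Q$, of those $G_j$ with $2^jt\le1$. Since $1<s<p$, on $Q$ we have

$$|G-P|+t\|G'-P'\|\le C\sum_{2^jt\le1}2^{-js}(2^jt)^p+C\sum_{2^jt>1}2^{-js}\,2^jt\le Ct^s .$$

The polynomial $P$ is determined by its values on $Z_Q$. Rescaling to the unit cube and using equivalence of norms gives $\sup_Q(|P|+t\|P'\|)\le C\max_{Z_Q}|P|$. The two bounds together prove the claim.

*Part 3.* Combine Jackson's inequality with $E_K(G)\le\|G\|_\infty\le t^s$. Then use $t^s\min\{1,(Kt)^{-p}\}\le K^{-s}$. ∎

### A.2 Proof of Theorem 2

**Lemma 9 (One scale).** Draw $D_0$ features of degree $K$, and put $\Lambda=\log^2(2D_0)\log(2K/\delta)$. With probability at least $1-\delta$, every trigonometric polynomial $F:\mathbb T^n\to\mathbb R^{m+1}$ of degree at most $K$ lies within uniform distance

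$$CK^{n/2}\|F\|_2\sqrt{\Lambda/D_0}$$

of their span.

*Proof.* **Step 1: discretization.** Let $\Gamma$ be the uniform grid with $7nK$ points per axis. By Bernstein's inequality, the supremum of a scalar trigonometric polynomial of degree $K$ is at most twice its maximum on $\Gamma$. We may therefore treat functions as vectors in $\ell_\infty(I)$, where $I=\Gamma\times\{1,\dots,m+1\}$. Every feature has entries bounded by $\sqrt2$.

**Step 2: functionals that annihilate the features are small.** Let $\xi$ be a fresh feature. We claim that, with probability at least $1-\delta$,

$$\mathbb E_\xi\langle\lambda,\xi\rangle^2\le C\Lambda/D_0\quad\text{whenever }\|\lambda\|_1=1\text{ and }\langle\lambda,\xi_l\rangle=0\text{ for all }l\le D_0. \tag{5}$$

Let $t$ range over $1,\frac12,\frac14,\dots$, ending at the first value that is at most $D_0^{-1/2}$. There are $T\le C\log(2D_0)$ such values. Put $k_t=\lceil4t^{-2}\log(8D_0)\rceil$. Let $\mathcal G_t$ be the set of averages of $k_t$ signed coordinate vectors, so that $|\mathcal G_t|\le(2|I|)^{k_t}$. Define

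$$p_t=\frac{k_t\log(2|I|)+\log(T/\delta)}{D_0}.$$

If $\zeta\in\mathcal G_t$ has $\mathbb P_\xi(|\langle\zeta,\xi\rangle|>t)>p_t$, then the event $\max_l|\langle\zeta,\xi_l\rangle|\le t$ has probability at most $e^{-D_0p_t}$. By a union bound, with probability at least $1-\delta$ none of these events occurs, for any $t$ or $\zeta$. Fix such a draw and a vector $\lambda$ as in (5).

Sample $k_t$ coordinate vectors independently with probabilities $|\lambda_i|$, give them the signs of $\lambda_i$, and let $\zeta$ be their average. For any fixed feature $\xi$, Hoeffding's inequality gives

$$\mathbb P_\zeta\big(|\langle\zeta-\lambda,\xi\rangle|>t\big)\le2e^{-k_tt^2/4}\le\frac1{4D_0}.$$

Hence the quantity

$$\#\{l:|\langle\zeta,\xi_l\rangle|>t\}+D_0\,\mathbb P_\xi\big(|\langle\zeta-\lambda,\xi\rangle|>t\big)$$

has mean at most $1/2$. Choose $\zeta$ for which it is below $1$. The first term is then zero, so $\mathbb P_\xi(|\langle\zeta,\xi\rangle|>t)\le p_t$. It follows that

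$$\mathbb P_\xi\big(|\langle\lambda,\xi\rangle|>2t\big)\le p_t+1/D_0 .$$

Since $|\langle\lambda,\xi\rangle|\le\sqrt2$, summing over the dyadic values of $t$ gives

$$\mathbb E_\xi\langle\lambda,\xi\rangle^2\le\frac4{D_0}+\sum_t16t^2\Big(p_t+\frac1{D_0}\Big)\le\frac{C\Lambda}{D_0}.$$

**Step 3: duality.** Because the phases are independent,

$$\mathbb E\big[\xi(x)\xi(\tilde x)^\top\big]=(2K+1)^{-n}\sum_{\vartheta\in\{-K,\dots,K\}^n}\cos\big(2\pi\vartheta^\top(x-\tilde x)\big)\,I_{m+1}.$$

Thus $W=(2K+1)^n\int F^\top\xi$ satisfies $\mathbb E[W\xi]=F$ and $\mathbb EW^2=(2K+1)^n\|F\|_2^2$. The $\ell_\infty(I)$ distance from $F$ to the span is the supremum of $\langle\lambda,F\rangle$ over the vectors $\lambda$ in (5), and is zero if there are none. Finally $\langle\lambda,F\rangle=\mathbb E[W\langle\lambda,\xi\rangle]$, so Cauchy–Schwarz and (5) prove the lemma. ∎

We now prove the theorem. Apply Lemma 9 at each of the $J+1$ scales with failure probability $\delta/(J+1)$. The resulting event does not depend on $H$ or on the tree. In the next three steps, constants do not depend on $L$.

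**Localization.** Decompose $H=\sum_jH_j$ as in (4). For $j\le J$, choose a smooth cutoff $0\le\chi_j\le1$ that equals one on the cubes of $\mathcal A_j$, is supported on their triples, and satisfies $|\partial^\nu\chi_j|\le C2^{j|\nu|}$. Mollifying an indicator gives such a cutoff. Put $\chi_j=0$ for $j>J$, and define

$$G_j=\chi_jH_j,\qquad H^{\rm out}=\sum_j(1-\chi_j)H_j .$$

On a cube of $\mathcal A_j$, the tree property gives $\chi_0=\dots=\chi_j=1$. Hence $|H^{\rm out}|\le C2^{-js}$ there. By the product rule, Lemma 1(3), and the size of the support,

$$\|G_j\|_\infty\le C2^{-js},\qquad E_K(G_j)\le C2^{-js}(2^j/K)^p,\qquad\|G_j\|_2\le C2^{-js}\sqrt{M2^{-jn}} .$$

**Approximation at each scale.** Let $F_j$ be the de la Vallée Poussin approximant of $G_j$ of degree at most $L2^j$. Then $\|G_j-F_j\|_\infty\le C2^{-js}L^{-p}$. Lemma 9 gives $S_j\in\mathcal S$, of degree at most $L2^j$, with

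$$\|F_j-S_j\|_\infty\le C2^{-js}L^{n/2}\sqrt{M\Lambda/D_0}\le2^{-js}L^{-p}.$$

The last inequality holds once the constant in the hypothesis on $D_0$ is large enough in terms of $L$.

**Contraction.** Put $\Delta_j=G_j-S_j$ and $\Delta=\sum_{j\le J}\Delta_j$. We have $\|\Delta_j\|_\infty\le C2^{-js}L^{-p}$. Also $E_K(\Delta_j)=E_K(G_j)$ whenever $K\ge L2^j$. Therefore

$$E_K(\Delta)\le C\sum_{L2^j\le K}2^{j(p-s)}K^{-p}+C\sum_{L2^j>K}2^{-js}L^{-p}\le CL^{s-p}K^{-s}.$$

Together with $\|\Delta\|_\infty\le CL^{-p}$, this gives $\|\Delta\|_s\le CL^{s-p}$. Fix $L$ so that $\|\Delta\|_s\le1/2$. The same computation with $G_j$ in place of $\Delta_j$, and $1$ in place of $L$, gives $\|\sum_jG_j\|_s\le C$. Thus $S=\sum_jS_j$ satisfies

$$H=S+H^{\rm out}+\Delta,\qquad S\in\mathcal S,\qquad\|S\|_s\le C,\qquad\|\Delta\|_s\le\tfrac12 .$$

Repeat the construction on $\Delta$ with the same tree and the same features, and continue indefinitely. All bounds halve at each repetition. The sum of the functions $S$ converges in the finite-dimensional space $\mathcal S$ to some $\hat H$ with $\|\hat H\|_s\le2C$. The difference $H-\hat H$ is the sum of the functions $H^{\rm out}$, so it is at most $2C2^{-js}$ on each cube of $\mathcal A_j$. ∎

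### A.3 Proof of Corollary 4

Apply Lemma 1(2) to $\hat H-H$ on cubes of side $\varepsilon^{1/s}$. This gives $\|\hat H'-H'\|\le C\varepsilon^{1-1/s}$. For small $\varepsilon$, the $2R$-neighborhood of $\mathcal X$ lies in $\mathcal X^+$.

Where $|b|\le\mu$, Theorem 3 applies with $\varepsilon_2=C\varepsilon^{2-1/s}$, by Lemma 1(1). Where $|b|>\mu$, we use $|\hat h_R-h|\le C\varepsilon$. By (1), a minimizer of $\hat h_R$ then has $h\le-(1-\rho)r\mu+2C\varepsilon\le0$. ∎

### A.4 Proof of Theorem 5

**Lemma 10 (Counting cubes).** Under Assumptions 1 and 3, at most $C2^{jn}\min\{1,t+2^{-j}\}^m$ dyadic cubes of side $2^{-j}$ both meet $\mathcal X$ and lie in $\{|b|\le t\}$.

*Proof.* By Lemma 1(1), there is a constant $j_0$ such that $b'$ varies by at most $\mu/2$ on each cube of side $2^{-j_0}$. If $j<j_0$ or $t>\mu$, the trivial count $2^{jn}$ suffices.

Otherwise, let $P$ be a dyadic cube of side $2^{-j_0}$ that contains a counted cube. Then $P$ contains some $x_0\in\mathcal X$ with $|b(x_0)|\le\mu$. Let $E$ be the $m$-dimensional row space of $b'(x_0)$. For $x,\tilde x\in P$ with $x-\tilde x\in E$, Assumption 3 gives $|b(x)-b(\tilde x)|\ge\frac\mu2|x-\tilde x|$.

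Every slice of $P\cap\{|b|\le t\}$ parallel to $E$ therefore has diameter at most $4t/\mu$. By Fubini's theorem, this set has volume at most $Ct^m$. Sum over $P$ and divide by $2^{-jn}$. ∎

**Step 1: the tree.** The algorithm visits at most $2^{Jn+1}$ cubes and uses fresh noise at each. Gaussian tail bounds show that, with probability at least $1-\delta/2$,

$$|Y_Q(z)-H(z)|\le2^{-js}\qquad\text{for all }j,\ Q\in\mathcal A_j,\ z\in Z_Q. \tag{6}$$

Assume (6). Since $b$ is Lipschitz, its estimate at the first node of $Q\in\mathcal A_j$ is within $C_12^{-j}$ of $b(x)$ for every $x\in Q$. Take $A\ge2C_1$. Then

$$|b|\le2A2^{-j}\ \text{ on critical cubes},\qquad|b|\ge\tfrac12A2^{-j}\ \text{ on the other cubes of }\mathcal A_j .$$

Lemma 10 gives $|\mathcal A_j|\le C2^{j(n-m)}$. Since $n>m$ and $2^{-J}\asymp\ell$, summing two geometric series gives

$$N\le C\sum_{j\le J}2^{j(n-m)}N_j\le C\,\mathsf N(\ell,n-m).$$

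**Step 2: the model.** Apply Theorem 2 with $M=C2^{J(n-m)}$ and failure probability $\delta/2$. Its hypothesis holds with $D_0=\lceil CM\log^3(1/(\eta\delta))\rceil$, which gives the stated bound on $D$.

By Theorem 2 and (6), the optimal value of (3) is at most a constant. Apply Lemma 1 to the solution $\hat H$ and to $\hat H-H$. We obtain

$$\|\hat H'\|\le C_2,\qquad|\hat H-H|+2^{-j}\|\hat H'-H'\|\le C_22^{-js}\ \text{ on every }Q\in\mathcal A_j. \tag{7}$$

Here $C_2$ depends only on $n,m,s$, and in particular not on $A$. By (7), $\tau$ is a valid error bar.

It remains to bound $h(x,\hat u)$ for $x\in\mathcal X$ and a minimizer $\hat u$ of $\hat h_R(x,\cdot)$. The last cube of the tree containing $x$ is either a critical cube at level $J$ or a noncritical cube.

**Step 3: a critical cube at level $J$.** For small $\eta$, we have $|b(x)|\le2A2^{-J}\le\mu$, and the ball of radius $2R$ about $x$ lies in $\mathcal X^+$. By (7) and Lemma 1(1), Theorem 3 applies with $\varepsilon_1=C_22^{-J(s-1)}$ and $\varepsilon_2=CR^{2-1/s}$. Both terms in its bound are of order $2^{-J(2s-1)}$. Hence

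$$h(x,\hat u)\le C_32^{-J(2s-1)}\le\eta$$

for a constant $C_3\ge1$ that does not depend on $A$.

**Step 4: a noncritical cube at level $j$.** By (7) and the choice of $R$, we have $|\hat h_R(x,u)-h(x,u)|\le C_42^{-js}$ on $\mathcal U$. Again $C_4$ does not depend on $A$. Using (1),

$$h(x,\hat u)\le\min_{\mathcal U}h(x,\cdot)+2C_42^{-js}\le-\tfrac12(1-\rho)rA2^{-j}+2C_42^{-js}.$$

This is nonpositive for $A=\max\{2C_1,\ 4C_4/((1-\rho)r)\}$. ∎

### A.5 Proof of Theorem 6

Suppose the coefficients $H$ of two systems differ only on a set $Q$, and there by at most $\varepsilon$. Let $P$ and $\tilde P$ be the laws of a method's transcript, and let $N_Q$ count its measurements in $Q$. Then

$$\mathrm{TV}(P,\tilde P)\le\mathbb E_PN_Q,\qquad\mathrm{KL}(P\,\|\,\tilde P)\le\varepsilon^2\sigma^{-2}\,\mathbb E_PN_Q. \tag{8}$$

The first bound follows by coupling the two runs until the first measurement in $Q$. The second, for $\sigma>0$, is the chain rule for relative entropy (Lattimore and Szepesvári, 2020, Chapter 15).

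**Lemma 11 (Recovering signs).** Let $Q_1,\dots,Q_M$ be disjoint. Consider systems $H_\theta$, $\theta\in\{\pm1\}^M$, such that flipping $\theta_i$ changes $H_\theta$ only on $Q_i$, and by at most $\varepsilon$. A method that recovers every $\theta$ with probability at least $1-\delta$ needs

$$N\ge cM\big(1+\sigma^2\varepsilon^{-2}\log(M/\delta)\big).$$

*Proof.* Let $\theta^i$ be $\theta$ with its $i$-th sign flipped. Put $q_{\theta,i}=P_\theta(\hat\theta=\theta^i)$, so that $\sum_iq_{\theta,i}\le\delta$. The event $\{\hat\theta=\theta^i\}$ has probability at least $3/4$ under $P_{\theta^i}$. Hence

$$\mathrm{TV}(P_{\theta^i},P_\theta)\ge\tfrac12,\qquad\mathrm{KL}(P_{\theta^i}\,\|\,P_\theta)\ge\tfrac34\log(1/q_{\theta,i})-\log2 .$$

By Jensen's inequality and $M/\delta\ge4$, the relative entropies sum over $i$ to at least $\frac14M\log(M/\delta)$. Each map $\theta\mapsto\theta^i$ is a bijection, so the average over $\theta$ of $\sum_i\mathbb E_{\theta^i}N_{Q_i}$ is at most $N$. Now (8) gives both $N\ge M/2$ and $N\ge\frac14M\sigma^2\varepsilon^{-2}\log(M/\delta)$. ∎

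**The hard systems.** Fix an interior point $x^0$ of $\mathcal X$, and let

$$b_0(x)=\beta\big(\sin2\pi(x_i-x_i^0)\big)_{i=1}^m .$$

Choose $\beta=\beta(n,m,s)\le1/2$ so that $\|(b_0,0)\|_s\le1/2$, and put $\mu_0=\beta/4$. Where $|b_0|\le\beta/2$, the $m$-th singular value of $b_0'$ is at least $\pi\beta$. Thus any $b$ with $|b-b_0|\le\beta/4$ and $\|b'-b_0'\|\le\beta$ satisfies Assumption 3.

Fix a smooth bump $0\le\varphi\le1$ supported in $(-\frac12,\frac12)^n$, with $\varphi(0)=1$. For small $t$, choose $M\asymp t^{-(n-m)}$ disjoint cubes $Q_i\subseteq\mathcal X$ of side $t$. Take their centers $z_i$ to agree with $x^0$ in the first $m$ coordinates, so that $b_0(z_i)=0$. Define $\varphi_\theta(x)=\sum_i\theta_i\varphi((x-z_i)/t)$ and

$$b_\theta=b_0+\kappa t^s\varphi_\theta\,e_1,\qquad h_\theta(x,u)=b_\theta(x)^\top\big(u+\kappa t^{s-1}\varphi_\theta(x)\,e_1\big), \tag{9}$$

where $\kappa\le1$ is a small constant. We check the three assumptions.

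- On each $Q_i$, we have $|\partial^\nu b_\theta|\le Ct^{1-|\nu|}$ for $|\nu|\le p$, because $b_0(z_i)=0$. The product rule gives $|\partial^\nu(H_\theta-(b_0,0))|\le C\kappa t^{s-|\nu|}$. By Lemma 1(3), Assumption 1 holds for small $\kappa$.
- The input $u=-\kappa t^{s-1}\varphi_\theta(x)e_1$ gives $h_\theta=0$. It lies in $\rho\,\mathcal U$ for small $t$, which proves Assumption 2.
- The difference $b_\theta-b_0$ is $O(t^{s-1})$ in $C^1$, which proves Assumption 3 for small $t$.

At the centers,

$$h_\theta(z_i,u)=\kappa t^s\theta_iu_1+\kappa^2t^{2s-1}.$$

Choose $t$ with $\kappa^2t^{2s-1}=2\eta$, so that $t\asymp\ell$. Every feedback of violation at most $\eta$ must then satisfy

$$\theta_i\,e_1^\top\pi(z_i)<0\qquad\text{for all }i. \tag{10}$$

**Part 1.** By (10), a successful method recovers $\theta$. Apply Lemma 11 with $\varepsilon=Ct^s$.

**Part 2.** By (10), the conditions $e_1^\top\pi_w(z_i)>0$ realize all $2^M$ truth assignments as $w$ varies. They are determined by the signs of at most $qM$ polynomials of degree at most $q$ in $w\in\mathbb R^D$.

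We use the theorem of Warren (1968), in the form given by Goldberg and Jerrum (1995). It states that $P\ge D$ polynomials of degree at most $q$ in $D$ variables have at most $(8eqP/D)^D$ sign patterns in $\{-,0,+\}^P$. So either $D>qM$ or $2^{M/D}\le8eq^2M/D$. In both cases $D\ge cM/\log(2q)$. ∎

### A.6 Proof of Proposition 7

If the two laws in (8) have total variation distance at least $1/2$, then (8) and Pinsker's inequality give

$$\mathbb E_PN_Q\ge c\,(1+\sigma^2\varepsilon^{-2}). \tag{11}$$

*Part 1.* Use the cubes of Appendix A.5, now with $\kappa t^s=2\eta$. The system $(b_0,0)$ satisfies Assumptions 1–3. Let the $i$-th alternative have $b=b_0$ and $a(x)=2\eta\,\varphi((x-z_i)/t)$. It satisfies Assumptions 1 and 3, and every input has violation $2\eta$ at $z_i$.

A verifying method returns a feedback with probability at least $3/4$ on $(b_0,0)$, and at most $1/4$ on each alternative. Apply (11), with $P$ the law under $(b_0,0)$, and sum over the $M\asymp\eta^{-(n-m)/s}$ cubes.

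*Part 2.* Take $t\asymp\ell$ as in Appendix A.5, and pack $\mathcal X$ with at least $ct^{-n}$ disjoint cubes of side $t$. The law of the measured states does not depend on the system. So one cube receives at most $CNt^n$ measurements in expectation, on every system.

Use (9) with $M=1$ and $x^0=z_1$ the center of that cube. By (10), a successful method distinguishes the two signs. Then (11) gives $CNt^n\ge c(1+\sigma^2t^{-2s})$.

*Part 3.* Pack $\mathcal X$ with $M\asymp t^{-n}$ cubes, and define

$$h_\theta(x,u)=\kappa t^s\varphi_\theta(x)\big(u_1+\rho r\varphi_\theta(x)\big),\qquad\kappa\rho r\,t^s=2\eta .$$

Assumption 1 follows from Lemma 1(3). The input $-\rho r\varphi_\theta(x)e_1$ verifies Assumption 2. Since $h_\theta(z_i,u)=\kappa t^s\theta_iu_1+2\eta$, condition (10) holds again. Lemma 11 with $\varepsilon=Ct^s$ gives the claim. ∎

### A.7 Proof of Theorem 8

*Upper bound.* We follow Appendix A.4. The choice of $J$ gives $2^{-2Js}/\eta\le2^{-J}$, and also $2^{-j}\le C2^{-2js}/\eta$ for all $j\le J$. Lemma 10 therefore bounds the number of critical cubes at level $j$ by

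$$C2^{jn}\min\{1,\,2^{-2js}/\eta\}^m .$$

The logarithm of this expression increases in $j$ until $2^{-j}=\tilde\ell$, and is affine afterwards. Its maximum over real $j\in[0,J]$ is attained at that point or at $J$. The same is true after multiplying by $2^{2js}$. Thus the tree has width at most $CD_*$, and each level costs at most $CN_*$ measurements. This gives the stated budgets, and Step 2 gives (7) as before.

On critical cubes at level $J$ we have $|b|\le4A2^{-J}$, so Step 3 is unchanged.

On a noncritical cube at level $j$ we have $|b(x)|\ge A2^{-2js}/\eta$. Let $u^*=-b(x)/|b(x)|$, for which $h(x,u^*)\le0$. Put $d=h(x,\hat u)-h(x,u^*)$. By (7), the function $\hat h_R(x,\cdot)-h(x,\cdot)$ is $C_42^{-js}$-Lipschitz. Since $|\hat u|\le1$ and $\hat u$ minimizes $\hat h_R$,

$$\tfrac12|b(x)|\,|\hat u-u^*|^2\le d\le C_42^{-js}|\hat u-u^*| .$$

Hence $d\le2C_4^22^{-2js}/|b(x)|$. This is at most $\eta$ for $A=\max\{2C_1,2C_4^2\}$.

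*Lower bound.* The family (9) remains admissible and gives the terms involving $\ell$. For the other terms, pack $\mathcal X$ with $M\asymp t^{-n}$ cubes and set

$$a=\tfrac13,\qquad b_\theta=\tfrac13\big(\sin(\kappa t^s\varphi_\theta),\ \cos(\kappa t^s\varphi_\theta),\ 0,\dots,0\big).$$

Assumption 1 holds for small $\kappa$, by Lemma 1(3). Assumption 2 holds with $\rho=1$, since $|b_\theta|=a$. Assumption 3 is vacuous, since $|b_\theta|=1/3>\mu_0$.

If $\theta_iu_1\ge0$, then $h_\theta(z_i,u)\ge\frac13(1-\cos\kappa t^s)$. Choose $t\asymp\tilde\ell$ so that this equals $2\eta$. Then (10) holds, and both arguments of Appendix A.5 apply. They give $N\ge c\,\mathsf N(\tilde\ell,n)$ and $D\ge c\,\tilde\ell^{-n}/\log(2q)$. Averaging these with the bounds from (9) completes the proof. ∎
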